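# Sleep Mode Analysis for Many Servers: Energy and Delay of Randomized Exponential Backoff, Uniformly in the Pool Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ servers that share a queue and take repeated inhomogeneous vacations. A server that has found the queue empty $k$ times in a row sleeps for an exponential time of mean $Ta^{k-1}$, where $a>1$. The servers exchange no messages and know neither the load nor $N$. For arbitrary nonanticipating traffic, we prove that the long-run rate of wake-ups is at most $C(a)B/T$, whatever $N$ is. Here $B\ge1$ bounds, in exponential moment, the number of servers that work during a period of length $T$. With deterministic vacations the rate can grow like $\log N$. For Poisson arrivals of rate $\lambda$ and exponential services of unit mean, we find the exact limit as $\lambda$ and $N/\lambda$ tend to infinity in any manner. The queue size becomes geometric with mean $a-1$, and each job costs $1/(a-1)$ wake-ups. In this limit the tradeoff is optimal among exhaustive policies with exponential vacations of mean at least $T$, including policies that know $\lambda$ and $N$.

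**Index Terms.** Many-server queue with repeated vacations, power save mode, exponential backoff, worst case analysis.

## I. Introduction

A sleeping device spends energy whenever it wakes to look for work, and it delays any work that arrives while it sleeps. The usual compromise is to multiply the sleep window by a factor $a$ after each unsuccessful look. This is the rule of the type I power saving class of IEEE 802.16e. It is also common in pools of workers that poll a shared job queue.

Azad [1], extending [2], models one such device as an $M/G/1$ queue with repeated inhomogeneous vacations and analyzes it by stochastic decomposition [3]. The numerical study in [1] finds that the initial window matters most and that $a$ hardly affects the energy gain. That paper also seeks parameters suited to an unknown load, and asks whether a robust design remains robust beyond Poisson traffic. Optimal windows for one device and known traffic are studied in [4].

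Multi-server queues with identically distributed vacations go back to Levy and Yechiali [5]; see also [6]. With such vacations the wake-up rate is proportional to the number of idle servers. The auto-scaling schemes of [7]–[10] avoid this waste, but they need a dispatcher that can wake a server on demand. The tradeoff between delay and the rate at which idle servers report to a dispatcher is quantified in [11].

Backoff has been studied much more as a rule for channel access. Assuming that the stations decouple, Kwak, Song and Miller [12] found that the collision probability tends to $1/a$. That calculation is the closest precedent for the constant $1/a$ below. Decoupling is justified in [13], [14] under conditions on the attempt rates, which are scaled by $1/N$. Without such scaling, exponential backoff can be unstable [15] and performs poorly in the worst case [16].

In this paper we give the exponentially distributed windows of [1] to $N$ servers, with no cap on the window and with instantaneous listening and warm-up. We obtain three results.

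- **Arbitrary traffic (Theorem 1).** The long-run wake-up rate is bounded by a constant times the peak load, measured in exponential moment. The constant does not depend on $N$. The traffic may be bursty, closed-loop, or chosen by an adversary who sees the state of every server.
- **Poisson traffic with exponential services (Theorem 2).** As $\lambda\to\infty$ and $N/\lambda\to\infty$, the queue is empty with probability $1/a$. The limit depends on $a$ and not on the initial window. With $a=2$, there is on average one wake-up per job and one waiting job.
- **Optimality (Theorem 3).** In the same limit, varying $a$ traces the whole optimal energy–delay curve of exhaustive policies with exponential vacations of mean at least $T$.

The main difficulty is uniformity in $N$. The servers spread over an unbounded number of time scales, while a fluid limit controls only finitely many. We handle all scales by a maximum principle that treats the state of the queue as an arbitrary input.

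Section II describes the model. Sections III and IV analyze arbitrary and Poisson traffic. Section V applies the results to the design of sleep windows, and Section VI concludes.

## II. System Model and Notation

There are $N$ servers and one queue with unlimited room. A server looks at the queue when it completes a job and when it ends a vacation. If a job is waiting, the server takes it. Otherwise it starts a vacation: the first after a completion, and the $(k+1)$th after the $k$th. The $k$th vacation is exponential with mean $T_k$. The end of a vacation is a *wake-up*, and we measure energy by counting wake-ups. *Exponential backoff* means
$$T_k=Ta^{k-1},\qquad a>1. \tag{1}$$

A server has *level* $0$ when busy and level $k$ during its $k$th vacation. We also allow a level $\infty$, at which a server never wakes.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $Q$ | number of waiting jobs |
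| $q,\ p$ | $\mathbf 1\{Q=0\}$ and $1-q$ |
| $x_k$ | number of servers at level $k$ |
| $M_j$ | $x_0+\dots+x_j$ |
| $Y_j$ | $\sum_{k\ge j}x_k/T_k$; the total wake-up rate is $Y_1$ |
| $H(t)$ | number of servers busy at some time in $[t,t+T]$ |
| $\langle f\rangle$ | $t^{-1}\int_0^t\mathbb E f(s)\,ds$; events stand for their indicators |

We consider two traffic scenarios.

*Scenario A (arbitrary).* Each server has an independent Poisson clock of rate $1/T_k$ for each $k$, whose rings end its vacations at that level. Arrivals and service times may depend on the whole past, but not on the future of the clocks. Bounded intervals contain finitely many events, and no arrival or completion coincides with a ring. The traffic has *peak at most $B$*, where $B\ge1$, if
$$\mathbb E\,e^{H(t)/B}\le e\qquad\text{for all }t.$$
This holds in particular if $H(t)\le B$.

*Scenario P (Poisson).* Arrivals are Poisson of rate $\lambda$ and services are exponential of unit mean. Initially the system is empty and every server is at level $1$.

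Positive constants $c,C$ may change from line to line. They never depend on $N$, $B$ or $\lambda$.

## III. Worst Case Analysis

**Theorem 1.** *Assume (1) and let $\theta\in(1/a,1)$. In Scenario A, for every $N$, every initial state and every traffic with peak at most $B$,*
$$\limsup_{t\to\infty}\big(\mathbb E\,x_k(t)^2\big)^{1/2}\le C(a,\theta)\,B\,(a\theta)^k,\qquad k\ge1.$$
*Consequently $\limsup_{t\to\infty}\mathbb E\,Y_1(t)\le C(a)B/T$.*

We keep $M_j$ below an envelope whose logarithm is, up to a small correction, strictly concave in $j$. To reach the envelope at a high level $k$, the queue must be nonempty often enough to draw servers from the levels above $k$. We show that it then draws so many servers below level about $k/2$ that the envelope would have been crossed there first.

### A. The Envelope

Choose the time unit so that $T_k=a^k$. Fix $\theta_0\in(1/a,\theta)$ and put $\varrho=a\theta_0>1$. In this section constants depend only on $a$ and $\theta$.

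For $j\ge1$, the process $M_j$ increases by one at rate $pY_{j+1}$ and decreases by one at rate $qx_j/T_j$. After summation by parts, its drift is
$$\mathcal L_j=p\Big(1-\frac1a\Big)\sum_{i>j}\frac{M_i-M_j}{T_i}-q\,\frac{M_j-M_{j-1}}{T_j}. \tag{2}$$

Set $\varepsilon=(6+2\log a/\log\varrho)^{-1}$ and $\gamma=1-\varepsilon/4$. For $\Lambda\ge1$ and a terminal time $t_0$, define
$$\Gamma_j(s)=\Lambda\,\varrho^je^{j^\gamma}\max\{j,\ \log_a(1+t_0-s)\},\qquad j\ge1,\quad 0\le s\le t_0 .$$
Let $\tau$ be the first time at which $M_j\ge\Gamma_j$ for some $j$, with $\tau=\infty$ if there is none.

We take $t_0$ large, depending on $N$ but not on $\Lambda$. In particular, we require that $\Gamma_j>N$ on $[0,t_0/2]$ and that $t_0\ge2a^N$. A crossing at level $k$ forces $k\le N$, and hence $\tau>t_0/2\ge T_k$.

### B. The Short Vacations

**Lemma 1.** *Fix $k_0$. For $t_0$ large and $\Lambda\ge CB$, the probability that $M_j(s)\ge\Gamma_j(s)$ for some $j\le k_0$ and $s\le t_0$ is at most $Ce^{-c\Lambda/B}$. The constants may depend on $k_0$.*

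*Proof.* Put $X_n=M_{k_0}(n)$. Let $\beta>0$ be the probability that clocks $1,\dots,k_0$ of a server ring in this order within $(n,n+1)$. If that happens and the server is never busy in $[n,n+1]$, its level at time $n+1$ exceeds $k_0$. Thus $X_{n+1}\le Z_n+H(n)$, where $Z_n$ is conditionally binomial with parameters $X_n$ and $1-\beta$.

For $u=c/B$ with $c$ small, we have $\mathbb E e^{uZ_n/(1-\beta/2)}\le\mathbb Ee^{uX_n}$ and $\mathbb Ee^{2uH(n)/\beta}\le e$. Hölder's inequality gives
$$\log\mathbb Ee^{uX_{n+1}}\le(1-\beta/2)\log\mathbb Ee^{uX_n}+\beta/2 .$$
Hence $\mathbb Ee^{uX_n}\le e^2$ for $n\ge t_0/2-1$.

On $[n,n+1]$ we have $M_{k_0}\le X_n+H(n)$. A union bound over unit intervals now bounds the probability by $C\sum_{i\ge1}\exp(-c(\Lambda/B)\max\{1,\log_ai\})$. ∎

### C. The Fluctuations

Let $\mathcal N_j(s)=M_j(s\wedge\tau)-\int_0^{s\wedge\tau}\mathcal L_j$.

**Lemma 2.** *For $\Lambda\ge C$, with probability at least $1-Ce^{-c\Lambda}$,*
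$$|\mathcal N_j(s')-\mathcal N_j(s)|\le\varrho^{-j/4}\,\Gamma_j(s') \tag{3}$$
*for all $j\ge1$ and all $0\le s\le s'\le t_0$ with $s'-s\le T_j$.*

*Proof.* A martingale started at zero, with jumps bounded by $1$ and predictable variation at most $v$, reaches absolute value $x$ with probability at most $2e^{-x^2/(2v+2x)}$ [17].

Each pair $s,s'$ lies in a block $[t_0-(n+2)T_j,\ t_0-nT_j]\cap[0,t_0]$ with $n\ge0$. On this block $\Gamma_j$ is within a constant factor of
$$g=\Lambda\varrho^je^{j^\gamma}(j+\log(1+n)).$$
Before $\tau$, the jump rate of $M_j$ is at most $\sum_{i\ge j}\Gamma_i/T_i\le C\Gamma_j/T_j$. So we may take $v=Cg$ and $x=c\varrho^{-j/4}g$. The failure probability on the block is at most $2\exp(-c\Lambda(j+\log(1+n)))$. Sum over $j$ and $n$. ∎

### D. The Long Vacations

The remaining argument is deterministic. It uses nothing about $q$ except $0\le q\le1$.

**Lemma 3.** *There is $k_0=k_0(a,\theta)$ such that, if (3) holds and $\tau\le t_0$, then $M_k(\tau)<\Gamma_k(\tau)$ for every $k>k_0$.*

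*Proof.* Suppose that $M_k(\tau)\ge m:=\Gamma_k(\tau)$ with $k$ large. Put
$$\delta=k^{-\varepsilon},\qquad\eta=\sqrt\delta,\qquad w=\lceil\log_\varrho(1/\delta)\rceil,\qquad L=a^w/\delta .$$
The choice of $\varepsilon$ gives $L/\delta^2\le a\sqrt k$. Let $I=[\tau-\delta T_k,\tau]$. For $s\in I$ and $i\ge1$,
$$\Gamma_i(s)\le m\,\varrho^{i-k}e^{i^\gamma-k^\gamma}\Big(1+\frac{(i-k)^++C}{k}\Big). \tag{4}$$

*Step 1: the queue is often nonempty on $I$.* Put $\theta_k=\theta_0\exp(\gamma k^{\gamma-1})$. By concavity, $\varrho^{i-k}e^{i^\gamma-k^\gamma}\le(a\theta_k)^{i-k}$ for all $i$.

On $I$, before $\tau$, (4) gives $|\mathcal L_k|\le Cm/T_k$. Together with (3), this yields
$$M_k\ge(1-C\delta)m\quad\text{on }I. \tag{5}$$
In (2), use (5) for $M_k$ and (4) for the other coordinates. Summing the geometric series gives
$$\mathcal L_k\le\frac m{T_k}\Big[\frac{1-1/(a\theta_k)}{1-\theta_k}\,(\theta_k-q)+C\delta\Big].$$
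By (4), the increment of $M_k$ over $I$ is at least $-Cm/k$. Integrating and using (3), we obtain
$$\frac1{|I|}\int_Iq\ \le\ \theta_k+C\delta+\frac C{k\delta}\ \le\ \theta_k+\eta. \tag{6}$$

*Step 2: near some instant, a similar bound holds on almost every scale.* We adapt the rising sun construction and the Marcinkiewicz integral of real analysis; see [18, Ch. I] for the latter.

Let $A(t)=\int_{\min I}^t(\theta_k+2\eta-q)$. Let $\mathcal R\subset I$ be the closed set on which $A$ equals its running maximum. That maximum is $1$-Lipschitz and is constant on each component of $I\setminus\mathcal R$. So (6) gives $|\mathcal R|\ge\eta|I|$.

Call $j$ *rough at* $t\in\mathcal R$ if the mean of $q$ exceeds $\theta_k+3\eta$ on some interval of length $\delta T_j$ contained in $I\cap[t-aLT_j,t]$. Across such an interval $A$ drops by more than $\eta\delta T_j$. Its right end therefore lies in a component $E$ of $I\setminus\mathcal R$ such that
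$$|E|\ge\eta\delta T_j,\qquad t\in[\sup E,\ \sup E+aLT_j].$$
Thus the integral over $\mathcal R$ of the number of rough levels is at most
$$\sum_E\ \sum_{j:\,T_j\le|E|/(\eta\delta)}aLT_j\ \le\ \frac{CL|I|}{\eta\delta}.$$
Hence there is $t^*\in\mathcal R$, with $\min I+\eta|I|/2\le t^*<\tau$, at which at most $CL/(\eta^2\delta)\le C\sqrt k$ levels are rough.

Call $j$ *good* if $k/2<j<k$, if $j$ is not rough at $t^*$, and if $aLT_j\le\eta|I|/2$. The last condition excludes $O(\log k)$ levels and implies $j<k-w-1$. So the number $n_0$ of levels in $(k/2,k)$ that are not good is at most $C\sqrt k$.

*Step 3: a lower envelope.* Put $\vartheta=\theta_k+4\eta$ and $F_k=m/(2T_k)$. For integers $j<k$, let $F_j=F_{j+1}/\vartheta$ if $j$ is good, and $F_j=F_{j+1}$ otherwise. Set $\xi_j=T_j(F_j-F_{j+1})$. Then $\xi_j=(1-\vartheta)T_jF_j$ at good levels and $\xi_j=0$ elsewhere. For good $j$,
$$T_jF_j\ge\tfrac12m\,(a\vartheta)^{j-k}a^{-n_0}\ge m\,\varrho^{j-k}e^{-o(k)}. \tag{7}$$

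Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[\sqrt a,\infty)$, and be linear in between. For $s\in[\min I,t^*]$, define
$$\chi_i(s)=\chi\Big(\frac{t^*-s}{LT_i}\Big),\qquad G_j(s)=\sum_{j-w<i\le j}\xi_i\chi_i(s)\quad(0\le j<k),\qquad G_k=\frac m2 .$$
Note that $G_0=G_{k-1}=0$. We claim that
$$\Delta_j:=M_j+1-G_j>0\quad\text{on }[\min I,t^*],\qquad 0\le j\le k. \tag{8}$$
For $j=k$ this follows from (5). For $j<k$ it holds at $\min I$, where $G_j=0$.

Suppose that (8) first fails at time $\sigma$, and let $j$ be the smallest failing level. Since $M_j\ge M_{j-1}$, we have $G_j(\sigma)>G_{j-1}(\sigma)$, so $\xi_j\chi_j(\sigma)>0$. Therefore $j$ is good and $t^*-\sigma<\sqrt aLT_j$.

It follows that $J=[\sigma-\delta T_j,\sigma]$ lies in $[t^*-aLT_j,t^*]\subset I$. Hence $\chi_i=1$ on $J$ for all $i>j$, and the mean of $q$ on $J$ is at most $\vartheta-\eta$.

On $J$, before $\sigma$, all the $\Delta_i$ are positive. So
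$$x_j/T_j\le(1-\vartheta)F_j+\Delta_j/T_j .$$
Also, summation by parts and $(a\vartheta)^{-w}\le\delta$ give
$$
\begin{aligned}
Y_{j+1}&\ge\sum_{i=j+1}^k\frac{G_i-G_{i-1}}{T_i}-\frac{\Delta_j}{T_{j+1}}\\
&\ge F_{j+1}-a^{-w}F_{j+1-w}-\frac{\Delta_j}{T_j}\ \ge\ (\vartheta-\delta)F_j-\frac{\Delta_j}{T_j}.
\end{aligned}
$$
Finally, $G_j'\le CF_{j+1-w}/L\le Ca^wF_j/L=C\delta F_j$. The drift of $\Delta_j$ on $J$ is therefore at least
$$F_j(\vartheta-q-C\delta)-\Delta_j/T_j. \tag{9}$$
By (3), (4) and (7), the increments of $\mathcal N_j$ within $J$ have absolute value at most $\delta^2T_jF_j$.

Let $\Delta^*=\sup_J\Delta_j$. Integrate (9) from any point of $J$ up to $\sigma$, where $\Delta_j\le0$. This gives $\Delta^*\le C\delta T_jF_j+\delta\Delta^*$, and so $\Delta^*\le C\delta T_jF_j$. Now integrate (9) over all of $J$:
$$0>\Delta_j(\sigma)-\Delta_j(\sigma-\delta T_j)\ge\delta T_jF_j(\eta-C\delta)>0 .$$
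This contradiction proves (8).

*Step 4: the two envelopes are incompatible.* Let $j$ be the smallest good level, so that $j=k/2+O(\sqrt k)$. Since $t^*<\tau$, (8) gives
$$\xi_j<M_j(t^*)+1\le2\Gamma_j(t^*).$$
Insert (4) and (7) and take logarithms:
$$k^\gamma-j^\gamma-\gamma k^{\gamma-1}(k-j)\le C(k\eta+\sqrt k).$$
The right side is $O(k^{1-\varepsilon/2})=o(k^\gamma)$. The left side is $(1-2^{-\gamma}-\gamma/2+o(1))k^\gamma$. The coefficient $1-2^{-\gamma}-\gamma/2$ is positive, because it is strictly concave in $\gamma$ and vanishes at $0$ and $1$. This is impossible for large $k$. ∎

*Proof of Theorem 1.* Lemmas 1–3 give $\mathbb P(\tau\le t_0)\le Ce^{-c\Lambda/B}$ for all $\Lambda\ge CB$. Outside this event, $M_k(t_0)<\Lambda k\varrho^ke^{k^\gamma}\le C\Lambda(a\theta)^k$. Integrating over $\Lambda$ proves the first bound. The second follows by summing over $k$, with $N/T_k$ as a dominating sequence. ∎

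**Remark 1.** Theorem 1 fails if the $k$th vacation lasts exactly $T_k$. Fix $K$, and let each server repeat a cycle of $K$ vacations followed by one job of length $T$. The job arrives just before the $K$th wake-up. The cycle has length $P=T+\sum_{k\le K}T_k$. Take $N=\lfloor P/T\rfloor$ servers with phases about $T$ apart, perturbed so that no two looks coincide. Then $H\le4$, while the wake-up rate is $NK/P\sim(\log_aN)/T$.

## IV. Analysis under Poisson Traffic

We now work in Scenario P and allow more general windows:
$$T_k\uparrow\infty,\qquad T_{k+1}/T_k\to a\in[1,\infty),\qquad\sum_kT_ka^{-k}=\infty. \tag{10}$$
This includes (1). For $1<\nu<\infty$, let $q_\nu\in(0,1/a)$ be the solution of
$$1+\sum_{k\ge1}T_kq_\nu^k=\nu,$$
and put $q_\infty=1/a$.

Constants may now depend on the windows and on the fixed parameters of each lemma. Bounds on $\langle\cdot\rangle$ are asserted for all large $t$, with a threshold that may depend on $\lambda$ and $N$.

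### A. The Fluid Model

For later use, we allow waiting jobs to abandon at any predictable total rate not exceeding $Q$. Put
$$y_0=x_0/\lambda,\qquad y_k=x_k/(\lambda T_k),\qquad z=Q/\lambda,\qquad r=\sum_{k\ge0}y_k .$$
Suppose that $z(0)$ and $r(t)$ are bounded in $L^2$, and that $\sum_{k>K}\mathbb Ey_k(t)\to0$ as $K\to\infty$, uniformly in $t$ and $\lambda$. The conditions on $r$ and $y_k$ are automatic if $N=O(\lambda)$.

Each coordinate is the sum of an integrated drift and a martingale of variance $O(1/\lambda)$. The drifts are bounded in $L^2$ on bounded intervals, and $\int_0^tq$ is Lipschitz. So these processes are tight as $\lambda\to\infty$, with absolutely continuous limits. Products with $q$ pass to the limit because each coordinate converges locally uniformly.

Keeping the same letters, with $q=1-p$ now in $[0,1]$, every limit satisfies almost everywhere
$$
\begin{gathered}
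T_ky_k'=qy_{k-1}-y_k\quad(k\ge1),\qquad y_0'=pr-y_0,\\
z'=1-pr-g,\qquad 0\le g\le z,\qquad qz=0 .
\end{gathered}\tag{11}
$$
In particular, $pr=1$ almost everywhere on $\{z=0\}$.

We use an $L^1$ estimate of the kind familiar for order-preserving conservative flows [19]. For $\theta\in(0,1)$, put $e_k=y_k-\theta^k$ and
$$\Phi^\pm=\sum_{k\ge1}T_ke_k^\pm,\qquad\omega^\pm=\sum_{k\ge1:\ e_k^\pm=0}\theta^{k-1},\qquad S^\pm=\sum_{k\ge0}e_k^\pm .$$
By (11),
$$T_k(e_k^\pm)'\le qe_{k-1}^\pm-e_k^\pm+(q-\theta)^\pm\theta^{k-1}\mathbf 1\{e_k^\pm>0\}.$$
On $\{z=0\}$ we have $q-\theta=p(1-\theta)\sum_{k\ge0}e_k$, so $(q-\theta)^\pm\le p(1-\theta)S^\pm$. On $\{z>0\}$ we have $q=0$, so each $e_k^+$ with $k\ge1$ has nonpositive derivative. Summing over $k$ gives
$$\Phi^\pm(t)+\int_0^t(q-\theta)^\pm\omega^\pm\ \le\ \Phi^\pm(0)+\int_0^t(y_0-1)^\pm\mathbf 1\{z=0\}. \tag{12}$$
This holds with the sign $+$ in general, and with the sign $-$ when $z\equiv0$.

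**Lemma 4.** *Assume only that $T_k\uparrow\infty$. Let $\nu<\infty$ and $0<\theta<\theta'<1$, with $\sum_kT_k\theta^k>\nu$. There is $t_1$ such that, for all large $\lambda$,*
$$\mathbb E\int_0^{t_1}q\le\theta't_1$$
*for every $N\le\nu\lambda$, every initial state and every abandonment rule as above.*

*Proof.* By waiting until the queue first empties, we may assume that $Q(0)=0$. Choose $K$ with $\sum_{k\le K}T_k\theta^k>\nu$. In any fluid limit $\sum_{k\ge1} T_ky_k\le\nu$. Hence $\omega^+\ge\theta^{K-1}$ and $\Phi^+(0)\le\nu$.

On $\{z=0\}$ we have $y_0'=1-y_0$. On $\{z>0\}$ we have $y_0'\ge0$ and $z'\le1-y_0$. So once $z=0$ and $y_0>1$, the fluid queue stays empty and $y_0-1$ decays like $e^{-t}$. The last integral in (12) is therefore at most $\nu$.

Every fluid limit thus satisfies $\int_0^tq\le\theta t+2\nu\theta^{1-K}$. Take $t_1>2\nu\theta^{1-K}/(\theta'-\theta)$. A sequence of counterexamples with $\lambda\to\infty$ would have a fluid limit violating this bound. ∎

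### B. The Number of Vacations

We next show that enough servers remain at low levels.

**Lemma 5.** *Fix $\nu\in(1,\infty)$. There is $\varrho<1$ with the following property. For each $\epsilon>0$ and each integer $m\ge1$, for all large $\lambda$ and all $N\ge\nu\lambda$,*
$$\langle M_j\le(\nu-\epsilon)\lambda\rangle\le C\varrho^{mj}\qquad\text{simultaneously for all }j\ge1 .$$

*Proof.* We build a shadow system with $N'=\lfloor\nu\lambda\rfloor$ servers, the same arrivals, and queue size $Q'$. Each sleeping shadow server is paired with a distinct real server of the same level and wakes when its partner does. At a real completion, $Q'$ decreases by one if it is positive. Otherwise a busy shadow server, chosen uniformly, starts its first vacation and is paired with the real server that has just finished.

Every event preserves $Q\le Q'$. A shadow server starts a vacation only when $Q'=0$, and then its partner starts the same vacation. So the pairing persists. Both systems hold the same number of jobs, which gives $x_0-x_0'=Q'-Q\ge0$ and $M_j\ge M_j'$. The shadow is thus an $N'$-server system with abandonment rate $Q'-Q\le Q'$.

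By (10), we can choose $\theta<\theta'<\theta''<1/a$ with $\sum T_k\theta^k>\nu$. Fix $\varrho\in(a\theta'',1)$ and put $\alpha=1/t$. Fix $m$ shadow servers. Let $U(\mathbf k)$ be the expected $\alpha$-discounted time during which their levels are $\mathbf k=(k_1,\dots,k_m)$. Let $U^0(\mathbf k)$ be the part of that time during which $Q'=0$.

Suppose that all $k_i\ge K$, and put $v=\alpha+\sum_i1/T_{k_i}$. A visit to $\mathbf k$ ends at the first ring of $m$ clocks. Until then, the two systems evolve as if these servers and their partners were deleted. The systems with the deletions are independent of the $m$ clocks.

Applying Lemma 4 on successive intervals, the expected discounted empty time during the visit is at most
$$\frac{\theta't_1}{1-e^{-vt_1}}\le\frac{\theta'(1+vt_1)}v .$$
The expected discounted length of the visit is $1/v$. So $U^0(\mathbf k)\le\theta''U(\mathbf k)$ when $K$ and $t$ are large.

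Enlarge $K$ so that $\theta''T_{k+1}/T_k\le\varrho$ for $k\ge K$. If all $k_i>K$, balancing entrances and exits gives
$$\Big(\alpha+\sum_i\frac1{T_{k_i}}\Big)U(\mathbf k)=\sum_i\frac{U^0(\mathbf k-\mathbf e_i)}{T_{k_i-1}}\le\varrho\sum_i\frac{U(\mathbf k-\mathbf e_i)}{T_{k_i}},$$
where $\mathbf e_i$ is the $i$th unit vector. If some $k_i=K$, we drop that server from the list, which can only increase $U$. By induction,
$$\alpha U(\mathbf k)\le\varrho^{\sum_i(k_i-K)} .$$

An average over $[0,t]$ is at most $e$ times the corresponding discounted average. Summing over levels and over sets of $m$ servers gives, for $j\ge K$,
$$\Big\langle\binom{N'-M_j'}{m}\Big\rangle\le C\lambda^m\varrho^{mj}.$$
Markov's inequality finishes the proof. Smaller $j$ are absorbed in $C$. ∎

### C. The Backlog Period

A *backlog period* is a maximal interval on which $Q>0$. No vacation starts during such a period, so every $M_j$ is nondecreasing on it.

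**Lemma 6.** *Fix $\nu\in(1,\infty)$. For all large $\lambda$ and all $N\ge\nu\lambda$,*
$$\langle Q^2\rangle\le C,\qquad\langle x_0\ge2\lambda+2x\rangle\le Ce^{-x/128}\quad(x\ge64\lambda).$$

*Proof.* The second bound is proved in the Appendix. For the first, put $\epsilon=(\nu-1)/3$ and
$$\kappa=\min\{j\ge1:M_j\ge(1+2\epsilon)\lambda\},\qquad D=\max\{1,T_\kappa\}.$$
Since $T_j\le C(2a)^j$, Lemma 5 bounds $\langle D^n\rangle$ for each fixed $n$ and all large $\lambda$.

Consider a backlog period, with $\kappa$ and $D$ evaluated at its start. Let $V$ be the conditional expectation of $\int Q^2$ over the period. Periods start at rate $\lambda q$, so $\langle Q^2\rangle\le\lambda\langle qV\rangle$.

Suppose first that at the start $x_0\ge\lambda-\lambda^{2/3}$ and $D\le\lambda^{1/4}$. Throughout the period, $Q$ decreases at rate
$$x_0+Y_1\ge x_0(1-1/D)+M_\kappa/D\ge\lambda(1+\epsilon/D).$$
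Comparison with an $M/M/1$ busy period gives $\lambda V\le\sum_jj^2(1+\epsilon/D)^{-j}\le CD^3$.

For a general starting state, select $\lceil(1+2\epsilon)\lambda\rceil$ servers of level at most $\kappa$. The sum $\sigma$ of their residual vacations is independent of the arrivals, and $\mathbb E\sigma^3\le C(\lambda D)^3$. If the period lasts beyond $\sigma$, then from that time on $Q$ decreases at rate at least $(1+2\epsilon)\lambda$. Bound $Q$ by one plus the number of arrivals before $\sigma$, and by an $M/M/1$ queue afterwards. This gives
$$V+\mathbb E[(\text{length of the period})^2]\le C(\lambda D)^6. \tag{13}$$

The number of jobs $Q+x_0$ stochastically dominates that of an $M/M/\infty$ queue. So $\langle Q=0,\ x_0<\lambda-\lambda^{2/3}\rangle$ decays faster than any power of $\lambda$. The same is true of $\langle D>\lambda^{1/4}\rangle$. By (13) and Cauchy–Schwarz, these exceptional states contribute $o(1)$ to $\lambda\langle qV\rangle$. ∎

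### D. Queue Size Distribution

Compactify the levels by adding $\infty$. By Lemma 6, the time-averaged laws of the system are tight. We call any limit point $\pi$, as $t\to\infty$, a *long-run law*. The generator is bounded and preserves bounded continuous functions, so $\pi$ is stationary. It inherits the bounds of Lemmas 5 and 6. Put
$$\zeta=\mathbb E_\pi Y_1/\lambda,\qquad\bar Q=\mathbb E_\pi Q .$$
These are the wake-ups per job and the mean queue size. By Lemma 6, they are the limits of the corresponding time averages along the times defining $\pi$. The mean waiting time is $\bar Q/\lambda$ by Little's law.

**Theorem 2.** *In Scenario P, let $\lambda\to\infty$ and $N/\lambda\to\nu\in(1,\infty]$, with the windows fixed. Assume (10) if $\nu<\infty$, and (1) if $\nu=\infty$. For any choice of long-run laws,*
$$\pi(Q=j)\to q_\nu(1-q_\nu)^j,\qquad\bar Q\to\frac{1-q_\nu}{q_\nu},\qquad\zeta\to\frac{q_\nu}{1-q_\nu}.$$
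*In particular, under (1), if $N/\lambda\to\infty$ at any speed, then $\bar Q\to a-1$ and $\zeta\to1/(a-1)$.*

*Proof.* Start each system from $\pi$. We first check the conditions of Section IV-A when $\nu=\infty$.

Let $Z$ be the number of completions in $[t,t+T]$, so that $H(t)\le x_0(t+T)+Z$. Completions have intensity $x_0$. The exponential martingale and the inequalities of Cauchy–Schwarz and Jensen give
$$\big(\mathbb Ee^{uZ}\big)^2\le\mathbb E_\pi\exp\big((e^{2u}-1)Tx_0\big).$$
By Lemma 6, the stationary traffic therefore has peak at most $C\lambda$. Theorem 1, together with Lemma 6 for $k=0$, yields
$$(\mathbb E_\pi y_k^2)^{1/2}\le C(\theta)\,\theta^k\qquad\text{for all }k\ge0\text{ and }\theta\in(1/a,1). \tag{14}$$
So the conditions hold.

For any $\nu$, take a subsequential fluid limit, which is stationary. Lemma 6 gives $z\equiv0$. Then $y_0'=1-y_0$, and stationarity forces $y_0\equiv1$. Lemma 5, applied with every finite value in $(1,\nu)$, gives
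$$1+\sum_{k\ge1}T_ky_k\ge\nu\quad\text{almost surely}. \tag{15}$$

The last term of (12) now vanishes, and $\Phi^\pm(t)$ has the same law as $\Phi^\pm(0)$. Hence $(q-\theta)^\pm\omega^\pm=0$ almost everywhere, provided that $\Phi^\pm(0)$ is finite almost surely. We apply this on both sides of $q_\nu$.

- Let $\theta<q_\nu$. Then $\Phi^-\le\sum T_k\theta^k<\infty$, and (15) gives $\omega^->0$. So $q\ge\theta$.
- Let $\theta>q_\nu$. If $\nu<\infty$, the bound $1+\sum T_ky_k\le\nu$ gives $\Phi^+<\infty$ and $\omega^+>0$. If $\nu=\infty$, then (14) and Borel–Cantelli give $y_k\le\theta^k$ for all large $k$, with the same conclusions. So $q\le\theta$.

Thus $q=q_\nu$ and $r=1/(1-q_\nu)$ in every fluid limit. Since $r$ is bounded in $L^2$, under $\pi$ it converges to this constant in $L^1$. The limit of $\zeta=\mathbb E_\pi(r-y_0)$ follows.

Finally, balancing the crossings between $j$ and $j+1$ gives
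$$\pi(Q=j)=\mathbb E_\pi[r\,\mathbf 1\{Q=j+1\}].$$
Together with $\mathbb E_\pi Q^2\le C$, this proves the geometric limit and the convergence of its mean. ∎

**Remark 2.** For $\nu=\infty$, (11) and stationarity give $y_k=a^{-k}$. Each fixed level $k\ge1$ then holds about $\lambda T/a$ servers, however large the pool is. In particular, Theorem 1 cannot hold with any $\theta<1/a$.

## V. Exploiting the Analytical Results

### A. Constrained Optimization Problem

As in [1], we seek the least energy under a constraint on the mean delay. Call a policy *admissible* if it operates as in Section II, except that the mean of each exponential vacation may be any number at least $T$. That number is chosen when the vacation starts, and may depend on $\lambda$, on $N$ and on the past of the whole system. For such a policy, let $\zeta$ and $\bar Q$ be the upper limits of $\langle Y_1\rangle/\lambda$ and $\langle Q\rangle$ as $t\to\infty$.

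**Theorem 3.** *Fix $T,\ell>0$. In Scenario P, every sequence of admissible policies with $\lambda\to\infty$ and $\limsup\bar Q\le\ell$ satisfies $\liminf\zeta\ge1/\ell$. When $N/\lambda\to\infty$, exponential backoff with $a=1+\ell$ attains this bound.*

*Proof.* The last assertion is Theorem 2. For the first, we use an averaging argument in the manner of [20].

Pass to a subsequence on which $\zeta$ tends to its lower limit $\zeta_*$, which we may assume finite. Let $r=(x_0+Y_1)/\lambda$. Completions never outnumber arrivals, so $\langle x_0\rangle\le\lambda$. For $t=t(\lambda)$ large enough, the time-averaged laws of $(Q,r)$ are therefore tight. Any limit satisfies $\mathbb EQ\le\ell$ and $\mathbb Er\le1+\zeta_*$.

Events occur at rate $\lambda(1+r)$, and each changes $r$ by at most $C/\lambda$. For smooth $f$ of compact support, the bounded process $f(r)\mathbf 1\{Q\le j\}$ thus has drift
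$$\lambda f(r)\big(r\mathbf 1\{Q=j+1\}-\mathbf 1\{Q=j\}\big)+O(1).$$
Average over time and divide by $\lambda$. In the limit,
$$\mathbb P(Q=j\mid r)=r\,\mathbb P(Q=j+1\mid r)\qquad\text{for all }j .$$
This forces $r>1$ and $\mathbb E[Q\mid r]=1/(r-1)$. Jensen's inequality gives $\ell\zeta_*\ge1$. ∎

### B. Impact of the Growth of the Windows

Windows that grow more slowly or more quickly than geometrically cannot keep both costs bounded.

**Corollary 1.** *In Scenario P, let $(T_k)$ be a fixed nondecreasing sequence.*

1. *If $T_{k+1}/T_k\to1$, then $\zeta\to\infty$ along some sequence with $\lambda\to\infty$ and $N\ge2\lambda$.*
2. *If $T_{k+1}/T_k\to\infty$, then $\bar Q\to\infty$ as $\lambda\to\infty$ with $N=\lceil2\lambda\rceil$.*

*Proof.* For the first part, if the windows are bounded by $T_{\max}$, then $\zeta\ge(N-\lambda)/(\lambda T_{\max})$. If they are unbounded, then (10) holds with $a=1$, and $q_\nu\to1$ as $\nu\to\infty$. Apply Theorem 2 and take a diagonal sequence.

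For the second part, $\sum T_k\theta^k=\infty$ for every $\theta>0$. So Lemma 4 gives $\langle Q=0\rangle\to0$. Counting crossings gives
$$\langle x_0\mathbf 1\{Q=j+1\}\rangle\le\lambda\langle Q=j\rangle .$$
Comparison with the $M/M/\infty$ queue gives $\langle Q=j+1,\ x_0<\lambda/2\rangle\to0$. By induction, $\langle Q=j\rangle\to0$ for every $j$. ∎

## VI. Conclusion and Perspectives

For a pool of servers with exponentially distributed vacations, geometric growth of the windows makes the long-run wake-up rate depend on the peak load and not on the size of the pool. Under Poisson traffic with exponential services, in the limit of a large load and a much larger pool, the factor $a$ alone selects a point on the optimal curve $\zeta\bar Q=1$ of admissible policies. Three questions remain open.

*a) Transients.* Our proof of Theorem 1 applies only after a time exponential in $N$. We have not determined the true settling time.

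*b) Delay under other traffic.* Theorem 1 concerns energy only. The delay results require Poisson arrivals and exponential services.

*c) Other windows.* Remark 1 shows that deterministic windows fail in the worst case. We do not know whether a small uniform jitter is enough to recover Theorem 1.

## References

[1] A. P. Azad, "Sleep mode analysis via workload decomposition," arXiv:1106.1919, 2011.

[2] S. Alouf, E. Altman and A. P. Azad, "Analysis of an M/G/1 queue with repeated inhomogeneous vacations with application to IEEE 802.16e power saving mechanism," *Proc. QEST*, 2008.

[3] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Oper. Res.*, vol. 33, 1985.

[4] A. P. Azad, S. Alouf, E. Altman, V. Borkar and G. S. Paschos, "Optimal control of sleep periods for wireless terminals," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

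[5] Y. Levy and U. Yechiali, "An M/M/s queue with servers' vacations," *INFOR*, vol. 14, 1976.

[6] N. Tian and Z. G. Zhang, *Vacation Queueing Models*. Springer, 2006.

[7] A. Gandhi, S. Doroudi, M. Harchol-Balter and A. Scheller-Wolf, "Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward," *Proc. ACM SIGMETRICS*, 2013.

[8] D. Mukherjee, S. Dhara, S. Borst and J. S. H. van Leeuwaarden, "Optimal service elasticity in large-scale distributed systems," arXiv:1703.08373, 2017.

[9] D. Mukherjee and A. Stolyar, "Join-Idle-Queue with service elasticity: large-scale asymptotics of a non-monotone system," arXiv:1803.07689, 2018.

[10] J. Anselmi, "Asynchronous load balancing and auto-scaling: mean-field limit and optimal design," arXiv:2204.02352, 2022.

[11] D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia, "Delay, memory, and messaging tradeoffs in distributed service systems," *Stoch. Syst.*, vol. 8, 2018.

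[12] B.-J. Kwak, N.-O. Song and L. E. Miller, "Performance analysis of exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 13, 2005.

[13] C. Bordenave, D. McDonald and A. Proutière, "A particle system in interaction with a rapidly varying environment: mean field limits and applications," *Netw. Heterog. Media*, vol. 5, 2010.

[14] J. Cho, J.-Y. Le Boudec and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328, 2011.

[15] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[16] M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul and C. E. Leiserson, "Adversarial contention resolution for simple channels," *Proc. SPAA*, 2005.

[17] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.*, vol. 23, 1995.

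[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[19] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

[20] P. J. Hunt and T. G. Kurtz, "Large loss networks," *Stoch. Process. Appl.*, vol. 53, 1994.

## Appendix: The Number of Busy Servers

We prove the second bound of Lemma 6. Consider the excursions from the set $\{Q=0,\ x_0\le2\lambda\}$. They start at rate $\lambda$ while the system is in this set, and each begins with a backlog period. Fix $x\ge64\lambda$ and condition on the state at the start of an excursion.

*The first backlog period.* Let $W(s)$ count the initially sleeping servers that wake within time $s$. It is a sum of independent Bernoulli variables, and $\mathbb EW(s)$ is concave in $s$. While the period lasts, $W$ equals the increase of $x_0$.

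If fewer than $x$ servers are asleep, $x_0$ cannot increase by $x$. Otherwise choose $u$ with $\mathbb EW(u)=x/2$. Concavity gives $\mathbb EW(u/2)\ge x/4$. By Chernoff's bounds,
$$\mathbb P(W(u)\ge x)\le e^{-x/6},\qquad\mathbb P(W(u/2)\le x/8)\le e^{-x/32}.$$

Outside these two events, an increase of $x$ requires the period to last beyond $u$. In that case the arrivals in $(0,u]$ exceed the completions by at least $x/8$, although completions occur at rate at least $x/8$ on $(u/2,u]$.

Put $v=xu/64\ge\lambda u$. By Poisson thinning, this has probability at most $\mathbb P(P_1-P_2\ge x/8)$, where $P_1$ and $P_2$ are independent Poisson variables of means $v$ and $4v$. Since $\mathbb E\,4^{P_1-P_2}=1$, the probability is at most $4^{-x/8}$.

Hence the value $b$ of $x_0$ at the end of the period satisfies $\mathbb P(b\ge2\lambda+x)\le3e^{-x/32}$.

*The rest of the excursion.* The number $x_0$ decreases only when $Q=0$. So if the excursion continues, then $x_0>2\lambda$ until it ends. During this time $Q+x_0$ is dominated by a random walk started at $b$, with upward rate $\lambda$ and downward rate $2\lambda$. That walk reaches $b+x$ with probability at most $2^{-x}$. Its hitting time of zero has second moment at most $C(1+b)^2$.

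Thus $x_0$ reaches $2\lambda+2x$ during the excursion with probability at most $4e^{-x/32}$. By (13), the length of the excursion has second moment at most $C(\lambda D)^6$. Cauchy–Schwarz now gives
$$\langle x_0\ge2\lambda+2x\rangle\le C\lambda^4\langle D^3\rangle e^{-x/64}\le Ce^{-x/128},$$
where the last step uses $x\ge64\lambda$. ∎
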